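# A Sublogarithmic Worst-Case Guarantee for the Edit Distance Recursion on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Bayes Risk decoder of Xu, Povey, Mangu and Zhu replaces the expected Levenshtein distance between a lattice and a hypothesis by an upper bound that is cheap to compute. We ask by what factor this bound can exceed the true value. For unit edit costs, with the tie-breaking constant of the recursion set to zero, we prove that on every lattice the factor is $O(\log^{2/3}N)$, where $N$ bounds the lengths of the sentences and the hypothesis. This follows from a result on online alignment. A sequence at edit distance $k$ from a known reference can be aligned to it irrevocably, one symbol at a time, at expected cost $O(k\log^{2/3}(k+2))$. That ratio is below the logarithmic one which is unavoidable for general metrical task systems. We also give binary confusion networks on which the factor is $\Omega(\log^{1/2}N)$. The exact exponent remains open.

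*Keywords:* Minimum Bayes Risk Decoding, Edit Distance, Online Algorithms

## 1. Introduction

A Minimum Bayes Risk (MBR) decoder is given a lattice $\mathcal L$ of alternative transcriptions, and looks for the word sequence $R$ that minimizes

$$L(\mathcal L,R)=\sum_W P(W|\mathcal L)\,L(W,R),\tag{1}$$

where $P(W|\mathcal L)$ is the posterior probability of the sentence $W$ and $L(W,R)$ is the Levenshtein edit distance.

The sum may have exponentially many terms. Xu, Povey, Mangu and Zhu [17] replace it by a quantity $\hat L(\mathcal L,R)$, computed by a recursion in time proportional to the number of arcs times $|R|$. They prove that $\hat L\ge L$, and on speech lattices they find that expanding the lattice changes $\hat L$ very little. They give no inequality in the other direction. We ask what can be guaranteed about $\hat L/L$ when nothing is assumed about the lattice.

Section 2 explains where the error comes from and reviews earlier work. Section 3 states the results and outlines the approach. Section 4 collects facts about edit distance, and Section 5 reduces the question on lattices to an online problem. Section 6 describes our algorithm for that problem. Section 7 describes a hard confusion network, and Section 8 concludes. The upper bound is proved in Appendix A and the lower bound in Appendix B.

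## 2. Approximations to the Bayes Risk

Figure 1 shows a small case in which $\hat L>L$. The two sentences share their last arc, and the recursion has to align that arc in the same way for both. In effect it reads a random sentence from right to left, and commits to the alignment of each word before it sees the next.

| Sentence | Probability | Edit distance | Last A aligned to A | Last A aligned to B |
|---|---|---|---|---|
| A | 0.5 | 1 | 1 | 2 |
| A A | 0.5 | 1 | 2 | 1 |
| Mean | | 1 | 1.5 | 1.5 |

*Figure 1: Errors against the hypothesis "A B". Here $L=1$ and $\hat L=1.5$.*

Earlier approximations to (1) use N-best lists [15], confusion networks [12] or time overlap [11]. Exact methods exist [5, 10], but their cost can be exponential. Calvo-Zaragoza et al. [5] also give a randomized approximation scheme for evaluating a fixed hypothesis. The closest work to ours is Theorem 1 of [17], which identifies $\hat L$ with the cost of the best system of back pointers. We know of no published upper bound on $\hat L/L$.

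The reading above suggests competitive analysis. ("Online edit distance" in pattern matching [8] is a different task, in which distances are reported and no alignment is committed to.) If we take the offset between the two sequences as a state, alignment becomes a metrical task system [2] on $O(N)$ points of a line. General algorithms for such systems have competitive ratio $O(\log^2N)$ [4, 9]. On the other hand, Bubeck, Coester and Rabani [3] prove that on every metric space with $N$ points the randomized ratio for arbitrary tasks is $\Omega(\log N)$. A sublogarithmic bound must therefore use the fact that the tasks come from strings.

## 3. Results and approach

A *matcher* knows $R=(r_1,\dots,r_{|R|})$ and reads $W=(w_1,w_2,\dots)$ one symbol at a time, without knowing its length. After reading $w_t$ it either leaves it unmatched or assigns it a position $\pi(t)$ with $r_{\pi(t)}=w_t$. The assigned positions must be strictly increasing, and decisions are final. We write $U$ for the number of unmatched symbols of $W$. The resulting alignment has

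$$2U+|R|-|W|\le 2U+L(W,R)\tag{2}$$

insertions and deletions. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For every $R$, over any alphabet, there is a randomized matcher such that for every fixed $W$, with $k=L(W,R)$,*

$$\mathbb E\,U\le C\,k\log^{2/3}(k+2).$$

*The matcher is not told $k$.*

In what follows $\hat L$ is the recursion of [17] with unit costs and tie-breaking constant $\delta=0$. We restate it in Section 5.

**Corollary 1.** *For every lattice $\mathcal L$ and word sequence $R$,*

$$\hat L(\mathcal L,R)\le C\sum_WP(W|\mathcal L)\,L(W,R)\log^{2/3}\big(L(W,R)+2\big).\tag{3}$$

*Suppose that the sentences of $\mathcal L$ have at most $N$ words, with $N\ge2$. Then $\hat L(\mathcal L,R)\le O(\log^{2/3}N)\,L(\mathcal L,R)$ whenever $|R|\le 2N$. Moreover, any global minimizer of $\hat L(\mathcal L,\cdot)$ has Bayes Risk within a factor $O(\log^{2/3}N)$ of the minimum.*

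The number of nodes and arcs plays no part in these bounds. Since (3) is linear in the posterior, it also holds for the weighted averages used in system combination. The factor cannot be replaced by a constant:

**Theorem 2.** *For all sufficiently large $N$ there are a confusion network $\mathcal L$ with at most $N$ positions and a sequence $R$ with $|R|\le N$, over a vocabulary of two words, such that $\hat L(\mathcal L,R)\ge c\sqrt{\log N}\,L(\mathcal L,R)>0$.*

We now outline the proof of Theorem 1. There are $d\approx\log k$ scales of offset, and paying $k$ at each would give a logarithmic ratio. We arrange the candidate alignments in a tree with one level per scale, and the matcher follows one cell of the tree at each level. Three observations reduce the cost.

First, measured against a suitable clock, the optimal alignment is close to a Lipschitz path. Such a path has description length $O(k\sqrt d)$ when each bit is weighted by its scale. Here we adapt Talagrand's convexity argument for ellipsoids [16] and the adaptive subdivision of Birman and Solomjak [1].

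Second, the cells being followed need not form a branch of the tree. Two stretches of $R$ that both resemble the input also resemble each other, so the matcher can align them in advance and translate decisions from one to the other. Each such *break* in the branch costs $O(k)$, however far apart the cells are. The triangle inequality is used in a related way offline in [7].

Third, we learn weights on the tree just fast enough to keep the expected number of breaks near a threshold $\beta$. A learning rate $\lambda\approx\sqrt d/\beta$ suffices, and learning moves the matcher at total cost $O(k\lambda\sqrt{d\beta})$. The ratio is then $O(\beta+d/\sqrt\beta)$, and we take $\beta\approx d^{2/3}$. Learners arranged on a tree appear in [6, 9], and our update at each cell is a delayed form of the Soft-Bayes rule [13].

The matcher is not efficient, but it is needed only in the analysis. The recursion does at least as well as any matcher.

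## 4. Levenshtein edit distance

We write $X(s,t]$ for the subsequence of $X$ in positions $s+1,\dots,t$. We extend $R$ in both directions by a padding symbol that never occurs in $W$. For an integer offset $c$, define

$$\Delta(s,t;c)=L\big(W(s,t],\,R(s+c,t+c]\big).$$

We use two standard facts.

**(E1)** $L(A,B)\le L(Aa,Bb)\le L(A,B)+1$ for any symbols $a,b$, and likewise when the symbols are prepended. Thus $\Delta$ does not increase when $(s,t]$ shrinks, and it grows by at most one when $t$ grows by one.

**(E2)** An alignment of cost at most $D$ gives a strictly increasing partial map from the positions of one sequence to those of the other. The map preserves symbols, is undefined at no more than $D$ positions, and moves no position by more than $D$.

For the analysis, fix an optimal alignment of $W$ with $R$. It gives indices $0=q_0\le q_1\le\cdots$ such that the costs $e_t=L\big((w_t),R(q_{t-1},q_t]\big)$ sum to at most $k$. Its offsets $x_t=q_t-t$ satisfy $|x_t-x_{t-1}|\le e_t$. We can turn $R(q_s,q_t]$ into $R(s+c,t+c]$ with $|c-x_s|+|c-x_t|$ edits, so

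$$\Delta(s,t;c)\le 2(e_{s+1}+\dots+e_t)+2|c-x_t|.\tag{4}$$

## 5. Lattices

We use the notation of [17]. A lattice is an acyclic graph with one start node and one end node, in which every node lies on a path between the two. An arc $a$ has a source $\mathrm s(a)$, a likelihood $p(a)>0$ and a label $w(a)$, which is a word or $\epsilon$. The probability of a path is proportional to the product of its likelihoods.

Let $\alpha(n)$ be the total likelihood of the paths from the start node to $n$. A random path can be drawn backwards from the end node, by choosing at each node $n$ the incoming arc $a\in\mathrm{pre}(n)$ with probability $P(a|n)=\alpha(\mathrm s(a))p(a)/\alpha(n)$.

Let $l(\cdot,\cdot)$ be 0 on equal symbols and 1 otherwise. The recursion sets $\alpha'(n,q)=q$ at the start node, and elsewhere

$$\alpha'(n,q)=\sum_{a\in\mathrm{pre}(n)}P(a|n)\,\alpha'(a,q),\qquad
\alpha'(a,q)=\min\left\{\begin{array}{l}\alpha'(\mathrm s(a),q-1)+l(w(a),r_q)\\ \alpha'(\mathrm s(a),q)+l(w(a),\epsilon)\\ \alpha'(a,q-1)+1\end{array}\right\},\tag{5}$$

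where options with a negative index are omitted. Then $\hat L(\mathcal L,R)$ is the value at the end node with $q=|R|$.

**Lemma 1.** *Draw $W$ from the lattice, and run any matcher for the reversal of $R$ on the reversal of $W$. Then $\hat L(\mathcal L,R)\le\mathbb E[2U+L(W,R)]$.*

*Proof of Lemma 1.* Draw the path backwards. Let $q$ be the number of positions of $R$ to the left of all those matched so far. On an $\epsilon$ arc pay nothing, and on an unmatched word pay 1. On a word matched to position $j$, pay $q-j$ and replace $q$ by $j-1$.

In each case (5) shows that $\alpha'(a,q)$ is at most the payment plus the value of $\alpha'$ at $\mathrm s(a)$ and the new $q$. Given the history, the next arc has law $P(\cdot|n)$. Hence the expectation of $\alpha'(n,q)$ plus the payments so far never decreases. This quantity starts at $\hat L$ and ends at $2U+|R|-|W|$, and (2) applies. □

## 6. The online matcher

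### 6.1. Stages and guides

The matcher assigns $\pi(t)=t$ for as long as $w_t=r_t$. It leaves the first mismatch unmatched, and then runs stages $d=1,2,\dots$ until the input ends. Stage $d$ has parameters

$$T=2^d,\qquad h=d+2,\qquad \lambda=\tfrac1{16}d^{-1/6},\qquad \beta=64(C_0+1)d^{2/3},\tag{6}$$

where $C_0$ is the constant of Lemma 2 below.

Each stage has a clock $\tau$ that starts at zero. Step $t$ reads $w_t$ and is either a *work step* or a *tick*. A tick leaves its symbol unmatched and advances the clock. The stage is *completed* when the clock reaches $T$.

A *guide* is a function $g:\{0,\dots,T\}\to\mathbb Z$ with $g(0)=0$ and $|g(\tau+1)-g(\tau)|\le1$. It proposes to match $w_t$ to position $t+g(\tau)$. Because each tick uses up a symbol, the proposals of a fixed guide increase strictly from one work step to the next. We measure distances between guides in the supremum norm.

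**Lemma 2.** *There are nested partitions $\mathcal P_h,\dots,\mathcal P_0$ of the guides, where $\mathcal P_h$ has one cell and the cells of $\mathcal P_i$ have diameter less than $2^i$, with the following property. On the children of each cell there is a probability distribution $\mu_0$ such that along every branch $v_h\supseteq\dots\supseteq v_0$,*

$$\sum_{i<h}2^i\ln\frac1{\mu_0(v_i)}\le C_0T\sqrt d.\tag{7}$$

We regard the cells as a tree, with $\mathcal P_i$ as level $i$, and fix a representative $g_v$ in each cell $v$.

### 6.2. Weights

Each cell $v$ other than the root has a probability $\mu(v)$ given its parent, a pending probability $\tilde\mu(v)$, and a *credit* $\kappa(v)\in(0,1]$. Let $A(v)$ be the product of $\kappa$, and $M(v)$ the product of $\mu\kappa$, over $v$ and its ancestors other than the root. Both equal 1 at the root. Define

$$m_i=\sum_{v\in\mathcal P_i}M(v),\qquad \nu_i(v)=\frac{M(v)}{m_i},\qquad \rho_i=\frac{m_i}{m_{i+1}}\le1,\qquad \Lambda=\ln\frac1{m_0}=\sum_{i<h}\ln\frac1{\rho_i}.\tag{8}$$

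Learning uses values computed from the leaves upwards. Put $z_i=\frac12\sqrt{m_0/m_{i+1}}$, and let $F=1$ at the leaves. For $v\in\mathcal P_i$ and $u\in\mathcal P_{i+1}$, let

$$f(v)=\kappa(v)F(v)+(1-\kappa(v))z_i,\qquad F(u)=\sum_{v\text{ child of }u}\mu(v)f(v).\tag{9}$$

### 6.3. Updates

A level-$i$ *epoch* consists of the steps taken while the clock lies in $[j2^i,(j+1)2^i)$ for some $j$. During this epoch a cell $v\in\mathcal P_i$ is tested at the offset $c_v=g_v(j2^i)$, on the input since a marker $s_v$. At work step $t$, a cell $v$ other than the root *fails* if

$$\Delta(s_v,t;c_v)>10(2^i-1).\tag{10}$$

It is *hit* if it or an ancestor fails. It is *struck* if it fails and no ancestor does.

Figure 2 gives the updates. The *age* of level $i$ at a tick is the number of ticks since that level was last reset (or the stage began), including the current tick. A tick is *fresh* if every level $i<h$ has age at most $2^i/(2\lambda)$.

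> 1. Set $\mu=\tilde\mu=\mu_0$, $\kappa=1$ and $\tau=0$. Set all markers to the number of symbols read so far.
> 2. While $\tau<T$, read the next symbol $w_t$ and do one of the following.
>    - **Work step**, if $\Lambda\le\beta$. Halve $\kappa(v)$ for every struck cell, and set $s_v\leftarrow t$ for every hit cell.
>    - **Tick**, if $\Lambda>\beta$.
>      - (a) If the tick is fresh, then for every $i<h$ and every $v\in\mathcal P_i$ with parent $u$, add $\lambda2^{-i}A(u)\,\mu(v)\big(f(v)/F(u)-1\big)$ to $\tilde\mu(v)$.
>      - (b) Draw $J\in\{0,\dots,h-1\}$ independently, with $\Pr[J\ge i]=2^{-i}$. *Reset* all levels $i\le J$ by setting $\mu\leftarrow\tilde\mu$ and $\kappa\leftarrow1$ on them.
>      - (c) Increase $\tau$ by one. Set $s_v\leftarrow t$ on all levels $i$ such that $2^i$ divides $\tau$.

*Figure 2: Weight updates in one stage.*

Between two resets of level $i$, the coefficients $\lambda2^{-i}A(u)$ used in (a) sum to at most $1/2$. So $\tilde\mu$ remains a positive probability distribution on the children of each cell.

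A work step halves $M$ on the hit cells and leaves it unchanged elsewhere. A reset replaces $m_0$ by $m_{J+1}\ge m_0$. Therefore

$$\Lambda\le\beta+1\quad\text{at all times.}\tag{11}$$

### 6.4. The chain

The matcher holds a random *chain* $v_h,\dots,v_0$ with $v_i\in\mathcal P_i$. Its law is that of the following Markov chain. Given $v_{i+1}=u$, draw a child $v$ from $\mu$ and accept it as $v_i$ with probability $\kappa(v)$. If it is rejected, draw $v_i$ from $\nu_i$. Writing $\theta(u)$ for the probability of rejection, the kernel is

$$K_i(u,v)=\mu(v)\kappa(v)\,\mathbf 1[v\text{ child of }u]+\theta(u)\,\nu_i(v).$$

The mean of $\theta$ under $\nu_{i+1}$ is $1-\rho_i$, and it follows by induction that $v_i$ has law $\nu_i$. There is a *break* at level $i$ if $v_i$ is not a child of $v_{i+1}$. This has probability at most $1-\rho_i$.

When a step changes the kernels, we couple the old and new Markov chains from the root downwards. We use a maximal coupling at each level until the first disagreement, and independent draws after that. The new chain is drawn from its conditional law given the old one. The weights never depend on the chain, so given $W$ and the draws of $J$, the chain always has the current law.

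We measure the activity of a stage by two quantities:

$$Y=\sum_{\text{ticks}}(\text{number of breaks}),\qquad Z=\sum_{\text{steps}}\ \sum_{i<h}2^i\,\mathbf 1[v_i\text{ is hit or changed}].$$

Here and below, the chain and clock "at" a step are those in force when it begins.

### 6.5. Guarantees for one stage

The next three lemmas hold conditionally on everything before the stage. The proof of the first specifies the positions that the matcher outputs.

**Lemma 3.** *Positions can be assigned online, all larger than those assigned before the stage, so that only $O(T+Y+Z)$ symbols of the stage are unmatched.*

**Lemma 4.** $\mathbb E[Y+Z]=O\big(T\beta+T\lambda\sqrt{h\beta}\big)=O(Td^{2/3})$.

**Lemma 5.** *The stage is completed with probability at most $4k/T+1/8$.*

## 7. A confusion network with a large error

We describe the instance of Theorem 2 in the order in which the recursion reads it. The actual network and hypothesis are its mirror image.

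Let $T=2^d$ with $d\ge3$. For $1\le j<T$, let $2^{i(j)}$ be the largest power of two dividing $j$, and put $P_j=T2^{i(j)}$. Then

$$\sum_jP_j=\tfrac12dT^2,\qquad \sum_jP_j^2\le\tfrac12T^4,\qquad \sum_j1/P_j\le1.\tag{12}$$

With $G=2T^4$ and periodic blocks $B_j=(1\,0^{P_j-1})^{P_j}$, the hypothesis is

$$R=0^G\,B_1\,0^G\,B_2\cdots B_{T-1}\,0^G.$$

The network spells the same sequence, except in the gap before each $B_j$. That gap consists of $G-P_j^2/2$ certain zeros, followed by $P_j^2$ positions that independently hold $0$ or $\epsilon$ with equal probability. Both the network and $R$ have length at most $3T^5$.

Each block thus arrives with an unpredictable phase, and the recursion pays about $P_j$ to adjust to it. An alignment that knows the phases in advance can spread the adjustments out, so that the $d$ scales partly cancel. This orthogonality of dyadic scales is familiar from selective prediction [14]. Appendix B shows that

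$$L(\mathcal L,R)\le(\sqrt d+4)\,T^2,\qquad \hat L(\mathcal L,R)\ge dT^2/32.\tag{13}$$

## 8. Conclusions

For sentences and hypotheses of length at most $N$, the worst-case ratio $\hat L/L$ lies between $c\log^{1/2}N$ and $C\log^{2/3}N$. The recursion of [17] is therefore an approximation algorithm for the Bayes Risk on arbitrary lattices, with a guarantee that is asymptotically better than any available for general metrical task systems.

We have not closed the gap between the two exponents. Our constants are large, so the results do not account for the very small errors measured on speech. The decoding guarantee concerns a global minimizer of $\hat L$, which the iterative procedure of [17] need not find.

## Appendix A. Proof of the upper bound

### A.1. The tree of guides

*Proof of Lemma 2.* Consider real functions $\psi$ on $\{0,\dots,T\}$ with $\psi(0)=0$, under the Hilbert norm

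$$\|\psi\|^2=\sum_{\tau=1}^T(\psi(\tau)-\psi(\tau-1))^2.$$

The word "within" will always refer to the supremum norm.

*A) A code.* Fix $\varepsilon>0$. Starting from $[0,T]$, bisect any interval of length at least 2 on which the total variation of $\psi$ exceeds $\varepsilon$. By Cauchy–Schwarz, a bisected interval of length $\ell$ contributes more than $\varepsilon^2/\ell$ to $\|\psi\|^2$. Summing over powers of two, the number of bisections is at most

$$\sum_\ell\min\{T/\ell,\ \ell\|\psi\|^2/\varepsilon^2\}\le4\sqrt T\|\psi\|/\varepsilon .$$

Record the bisection tree. Then record, in signed unary, the increments of $\lfloor\psi/\varepsilon\rfloor$ between consecutive endpoints. The total variation of $\psi$ is at most $\sqrt T\|\psi\|$, so this is a prefix-free code of length $O(1+\sqrt T\|\psi\|/\varepsilon)$. Two functions with the same codeword differ by less than $\varepsilon$ at the endpoints, and by less than $3\varepsilon$ everywhere.

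*B) The partitions.* The root has diameter $2T<2^h$. Given $u\in\mathcal P_{i+1}$, let $\psi_u$ be the function of least Hilbert norm within $2^{i+2}$ of $g_u$. For $g\in u$, let $g^{(i)}$ be the function of least Hilbert norm within $2^{i-2}$ of $g$.

Partition $u$ according to the codeword of $g^{(i)}-\psi_u$, with $\varepsilon=2^i/6$. Each part has diameter less than $2\cdot2^{i-2}+3\varepsilon=2^i$. Give each part a probability proportional to $2^{-b}$, where $b$ is the length of its codeword. By Kraft's inequality this probability is at least $2^{-b}$.

*C) The bound.* Fix a guide $g$, and let $H_j$ be the least squared norm of a function within $2^j$ of $g$. Then $0\le H_j\le\|g\|^2\le T$. Let $u$ be the cell of $g$ at level $i+1$.

The convex set over which $\psi_u$ has least norm contains $g^{(i)}$, so $\langle g^{(i)}-\psi_u,\psi_u\rangle\ge0$. Also, $\psi_u$ is within $2^{i+3}$ of $g$. Hence

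$$\|g^{(i)}-\psi_u\|^2\le\|g^{(i)}\|^2-\|\psi_u\|^2\le H_{i-2}-H_{i+3}.$$

The right-hand sides sum over $i$ to at most $5T$. By Cauchy–Schwarz, the left side of (7) is $O(2^h+\sqrt T\sqrt{5hT})=O(T\sqrt d)$. □

### A.2. From the chain to a matching

*Proof of Lemma 3.* At work step $t$, let $y_i(t)=t+g_{v_i}(\tau)$. For $i=0,\dots,h$ we construct online a partial map $\pi_i$ on the work steps, with two properties:

1. Where $\pi_i(t)$ is defined, $r_{\pi_i(t)}=w_t$ and $|\pi_i(t)-y_i(t)|\le36\cdot2^i$.
2. The map $\pi_i$ is strictly increasing on every interval of steps throughout which $v_i$ is constant.

Set $\pi_0(t)=y_0(t)$ if that position holds $w_t$. If it does not, then $v_0$ fails by (10) and (E1). So $\pi_0$ is undefined at no more than $Z$ work steps.

To obtain $\pi_{i+1}$, divide the stage into level-$i$ *pieces*. Make a cut of the first kind after each step at which $v_i$ or $v_{i+1}$ is hit or changed. Make a cut of the second kind after each tick that ends a level-$i$ epoch and has a break at level $i$. Both cells are constant on a piece. At the start of each piece $(s,t]$ we choose an increasing, symbol-preserving partial map $\varphi$ on positions of $R$. There are two cases.

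*A) There is no break at level $i$.* Let $\varphi$ be the identity. Both representatives lie in $v_{i+1}$, so $|y_i-y_{i+1}|<2^{i+1}$. Thus $\varphi\circ\pi_i$ has property 1 at level $i+1$.

*B) There is a break at level $i$.* Then $v_{i+1}$ is not the root, and the piece lies in one level-$i$ epoch. So $c=c_{v_i}$ and $c'=c_{v_{i+1}}$ are constant on it. Both markers are at most $s$, neither cell fails at a work step in $(s,t-1]$, and the piece has at most $2^i$ ticks. Applying (E1) from the last such work step (or from $s$ if there is none) gives

$$\Delta(s,t;c)\le11\cdot2^i,\qquad\Delta(s,t;c')\le22\cdot2^i.$$

By the triangle inequality, the length $\ell=t-s$ satisfies

$$L\big(R(s+c,s+c+\ell],\ R(s+c',s+c'+\ell]\big)\le33\cdot2^i.\tag{A.1}$$

The matcher does not know $t$ in advance. It takes the largest $\ell\le|R|+|s+c|$ that satisfies (A.1), which depends only on $R,s,c,c'$ and $i$. It lets $\varphi$ be the map given by (E2) for this $\ell$. By (E1), the interval $(s+c,s+c+\ell]$ then contains every position of $(s+c,t+c]$ that is not padding.

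For $t'$ in the piece, the values $\pi_i(t')$ are distinct and lie within $37\cdot2^i$ of $t'+c$. At most $74\cdot2^i$ of them fall outside $(s+c,t+c]$, and $\varphi$ is undefined at no more than $33\cdot2^i$ others. Each remaining image lies within $70\cdot2^i$ of $t'+c'$, and hence within $36\cdot2^{i+1}$ of $y_{i+1}(t')$. Again property 1 holds.

In both cases let $\pi_{i+1}=\varphi\circ\pi_i$, but leave it undefined on the first $72\cdot2^{i+1}$ work steps of each piece. It is increasing within a piece. While $v_{i+1}$ is constant, $y_{i+1}$ grows by at least one per work step, so the omitted steps make $\pi_{i+1}$ increasing across pieces as well. This gives property 2, and we have lost $O(2^i)$ symbols per piece.

Now count the pieces, with weight $2^i$ at level $i$. The last pieces of the levels have total weight less than $4T$. The pieces ending in a cut of the first kind have total weight at most $2Z$. A piece ending in a cut of the second kind either follows a cut of the first kind, or is a whole epoch. In the latter case it contains $2^i$ ticks with a break at level $i$. The total weight is therefore at most $4T+4Z+Y$.

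The root never changes, so $\pi_h$ is increasing throughout the stage, and $|\pi_h(t)-t|\le145T$. The outputs before the stage obey the same bound. The matcher outputs $\pi_h$, except on the first $290T$ steps of the stage. Including the ticks, $O(T+Y+Z)$ symbols are unmatched. □

### A.3. Two inequalities for the values

We write $\langle\psi\rangle_i$ for the mean of $\psi$ under $\nu_i$, and $\mathrm{TV}$ for total variation distance. Let $D(u)$ be the total variation distance between the distributions $\mu(v)$ and $\mu(v)f(v)/F(u)$ on the children of $u$. The first inequality below limits the movement caused by learning. The second measures its progress.

**Lemma 6.** *At any time,*

$$\sum_{i<h}\langle D\rangle_{i+1}\le\sqrt{h\Lambda},\tag{A.2}$$

*and along every branch $u_h\supseteq\dots\supseteq u_0$,*

$$\sum_{i<h}A(u_{i+1})\ln\frac{f(u_i)}{F(u_{i+1})}\ge\tfrac12A(u_0)\Lambda-\ln2.\tag{A.3}$$

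*Proof of Lemma 6.* By (8), for any function $\psi$ on $\mathcal P_i$ and any constant $\zeta$,

$$\sum_u\nu_{i+1}(u)\sum_{v\text{ child of }u}\mu(v)\big[\kappa(v)\psi(v)+(1-\kappa(v))\zeta\big]=\rho_i\langle\psi\rangle_i+(1-\rho_i)\zeta.\tag{A.4}$$

In particular $\langle F\rangle_{i+1}=\rho_i\langle F\rangle_i+(1-\rho_i)z_i$. Since $\sqrt\rho+(1-\rho)/2\le1$, induction gives $\langle F\rangle_i\le\sqrt{m_0/m_i}$. Put $\Gamma_i=\langle\ln F\rangle_i$. By Jensen's inequality,

$$\Gamma_0=0,\qquad\Gamma_h\le-\tfrac12\Lambda,\qquad\Gamma_i-\ln z_i\le\ln2+\tfrac12\ln(1/\rho_i).\tag{A.5}$$

Concavity of the logarithm also gives

$$\ln f(v)\ge\kappa(v)\ln F(v)+(1-\kappa(v))\ln z_i.\tag{A.6}$$

Pinsker's inequality says that $2D(u)^2\le\ln F(u)-\sum_v\mu(v)\ln f(v)$. We average this over $u$, using (A.6), (A.4), (A.5) and $1-\rho_i\le\min\{1,\ln(1/\rho_i)\}$:

$$\begin{aligned}2\langle D^2\rangle_{i+1}&\le\Gamma_{i+1}-\Gamma_i+(1-\rho_i)(\Gamma_i-\ln z_i)\\&\le\Gamma_{i+1}-\Gamma_i+(\ln2+\tfrac12)\ln(1/\rho_i).\end{aligned}$$

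The sum over $i$ is at most $\Lambda\ln2$, and (A.2) follows by Cauchy–Schwarz.

For (A.3), write $A_i=A(u_i)$. By (A.6),

$$A_{i+1}\ln f(u_i)\ge A_i\ln F(u_i)+(A_{i+1}-A_i)\ln z_i.$$

The terms in $\ln F$ telescope, so the left side of (A.3) is at least $-\Gamma_h+\sum_i(A_{i+1}-A_i)\ln z_i$. Since $\ln z_i\ge-\Lambda/2-\ln2$, this is at least $\Lambda/2-(1-A_0)(\Lambda/2+\ln2)$, which gives (A.3). □

### A.4. The activity of the chain

*Proof of Lemma 4.* Let $\bar\Lambda=\beta+1$. By (11), the expected number of breaks at a tick is at most $\sum_i(1-\rho_i)\le\bar\Lambda$. So $\mathbb EY\le T\bar\Lambda$.

For $Z$ we use two potentials, both initially zero. With $S(u)$ the total variation distance between $\mu$ and $\tilde\mu$ on the children of $u$, they are

$$\Psi=\sum_{i<h}2^i\ln\frac1{m_i},\qquad\Xi=\sum_{i<h}2^i\langle S\rangle_{i+1}.$$

Primes denote values after a step. By considering the highest level at which the old and new chains differ, we have

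$$\mathbb E\sum_i2^i\mathbf 1[v_i\ne v_i']\le\sum_i2^{i+1}\big\langle\mathrm{TV}(K_i(u,\cdot),K'_i(u,\cdot))\big\rangle_{i+1}.\tag{A.7}$$

*A) A work step.* Let $\sigma_i=1-m_i'/m_i$. Then $\sum_i2^i\sigma_i\le\Psi'-\Psi$.

Since $M$ is halved exactly on the hit cells, $v_i$ is hit with probability $2\sigma_i$. Both $\nu_i$ and $\nu_i'$ dominate $M'/m_i$, so $\mathrm{TV}(\nu_i,\nu'_i)\le\sigma_i$. It follows that

$$\mathrm{TV}(K_i(u,\cdot),K_i'(u,\cdot))\le\theta'(u)-\theta(u)+\sigma_i.$$

The mean $\langle\theta'-\theta\rangle_{i+1}$ is the total $M$ of the struck cells of level $i$, divided by $2m_{i+1}$. This is at most $\sigma_i$.

By (A.7), the step therefore adds at most $6(\Psi'-\Psi)$ to $Z$ in expectation. It raises $\Xi$ by at most $\sum_i2^i\sigma_{i+1}\le\Psi'-\Psi$.

*B) A tick.* Part (a) changes only $\tilde\mu$. By (A.2) it raises $\Xi$ by at most $\lambda\sqrt{h\bar\Lambda}$.

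Part (b) leaves $m_i$, $\nu_i$ and $K_i$ unchanged for $i>J$, and removes the terms $i\le J$ from $\Xi$. For $i\le J$ the new kernel is $\tilde\mu$, which is at distance at most $\theta(u)+S(u)$ from the old one. By (A.7), given $J$, the expected addition to $Z$ is at most

$$2\sum_{i\le J}2^i(1-\rho_i)+2\,(\text{fall in }\Xi).$$

The fall in $\Psi$ is

$$\sum_{i\le J}2^i\ln\frac{m_{J+1}}{m_i}\le2\sum_{i\le J}2^i\ln\frac1{\rho_i}.$$

Now $J$ is independent of the current weights, and $\Pr[J\ge i]=2^{-i}$. So the fall in $\Psi$ and the first term of the addition to $Z$ each have mean at most $2\bar\Lambda$.

To finish, note that $\Psi\le2^h\bar\Lambda=4T\bar\Lambda$ at all times and that there are at most $T$ ticks. The expected total rise of $\Psi$ is thus at most $6T\bar\Lambda$. The total fall of $\Xi$ is at most its total rise, whose mean is at most $6T\bar\Lambda+T\lambda\sqrt{h\bar\Lambda}$. Adding these gives $\mathbb EZ\le50T\bar\Lambda+2T\lambda\sqrt{h\bar\Lambda}$. □

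### A.5. Completion of a stage

*Proof of Lemma 5.* We find a guide whose branch has full credit at most ticks. We then show that too many such ticks would increase the probabilities on that branch by more than (7) allows.

*A) The guide.* Suppose that the stage starts after step $t_0$. For $\tau\ge0$, let $\bar e_\tau$ be the sum of $e_t$ over the steps of the stage with clock $\tau$, with $|x_{t_0}|$ added to $\bar e_0$. Then $\sum_\tau\bar e_\tau\le k$. Define a backlog by

$$Q_{-1}=0,\qquad Q_\tau=\max\{Q_{\tau-1}-1,0\}+\bar e_\tau .$$

Let $g^*$ start at zero. At a tick that reads $w_t$, let it move one unit towards $x_t$, or stay if it equals $x_t$. Extend it as a constant if the input ends. It is a guide, and by induction $|g^*(\tau)-x_t|\le Q_\tau$ at every step $t$ with clock $\tau$. Let $u_h\supseteq\dots\supseteq u_0$ be its branch.

Consider $v=u_i$ at a work step $t$ with clock $\tau$, in an epoch that began at clock $\tau_0$. We have

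$$e_{s_v+1}+\dots+e_t\le\bar e_{\tau_0}+\dots+\bar e_\tau\le Q_\tau+2^i-1$$

and

$$|c_v-x_t|\le|g_v(\tau_0)-g^*(\tau_0)|+(\tau-\tau_0)+Q_\tau\le2(2^i-1)+Q_\tau.$$

By (4), $\Delta(s_v,t;c_v)\le4Q_\tau+6(2^i-1)$. Comparing with (10),

$$u_i\text{ can fail at clock }\tau\text{ only if }Q_\tau\ge2^i.\tag{A.8}$$

*B) Exceptional ticks.* Call a tick *dirty* if $A(u_0)<1$ when it begins. A *busy period* is a maximal run of values $\tau$ with $Q_\tau>0$. Its length $\ell$ equals the sum of $\bar e_\tau$ over it, and $Q_\tau\le\ell$ throughout. So the lengths of the busy periods sum to at most $k$.

By (A.8), credit on the branch is lost only in busy periods. A reset of level $\min\{\lfloor\log_2\ell\rfloor,h-1\}$ restores all the credit lost in a period of length $\ell$. Every dirty tick therefore lies in a busy period, or in the wait that follows one, up to and including the first such reset.

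The value $Q_\tau$ is determined by $W$ and the draws of $J$ before clock $\tau$. So the end of a busy period is known before the next draw, and the conditional mean of the wait is at most $\ell$. The expected number of dirty ticks is thus at most $2k$.

The age of level $i$ exceeds $2^i/(2\lambda)$ with probability at most $e^{1-1/(2\lambda)}$. Using $e^x\ge ex$ and $h\le3d$, the expected number of ticks that are not fresh is at most

$$Th\,e^{1-8d^{1/6}}\le3e^{-7}T<T/16.$$

*C) Progress.* Between two resets of level $i$, the ratio $\tilde\mu(u_i)/\mu(u_i)$ is a convex combination of 1 and the values $f(u_i)/F(u_{i+1})$ at the fresh ticks. Those values have coefficients $\lambda2^{-i}A(u_{i+1})$. Apply concavity of the logarithm, add over the intervals between resets, and then add over the levels using (A.3). At the end of the stage we obtain

$$\sum_{i<h}2^i\ln\frac{\tilde\mu(u_i)}{\mu_0(u_i)}\ge\lambda\sum_{\text{fresh ticks}}\big(\tfrac12A(u_0)\Lambda-\ln2\big).\tag{A.9}$$

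This holds for every branch and every outcome of the draws, so it applies even though $g^*$ depends on the draws. By (7), the left side is at most $C_0T\sqrt d$.

Every tick has $\Lambda>\beta$. If $T/2$ ticks were fresh and not dirty, then by (6) the right side of (A.9) would be at least

$$\lambda T(\beta/4-\ln2)=T\big((C_0+1)\sqrt d-\lambda\ln2\big)>C_0T\sqrt d,$$

which is a contradiction. So in a completed stage more than $T/2$ ticks are dirty or not fresh. By part B and Markov's inequality, this has probability at most $4k/T+1/8$. □

### A.6. The theorem and its corollary

*Proof of Theorem 1.* If there is no first mismatch then $U=0$. Otherwise $k\ge1$. By Lemmas 3 and 4, stage $d$ leaves $O(2^dd^{2/3})$ symbols unmatched in expectation, given that it starts.

Let $d_1=\lceil\log_2(32k)\rceil$. By Lemma 5, a stage $d\ge d_1$ is completed with conditional probability at most $1/4$. Hence

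$$\mathbb EU\le1+O\Big(\sum_{d\le d_1}2^dd^{2/3}+\sum_{j\ge1}4^{-j}\,2^{d_1+j}(d_1+j)^{2/3}\Big)=O\big(2^{d_1}d_1^{2/3}\big),$$

which is $O(k\log^{2/3}(k+2))$. □

*Proof of Corollary 1.* Edit distance is invariant under reversal, so (3) follows from Lemma 1 and Theorem 1. If $|W|\le N$ and $|R|\le2N$ then $L(W,R)\le2N$, which gives the second claim.

A minimizer $R^*$ of the Bayes Risk has $|R^*|\le2N$, because any longer sequence has a larger risk than the empty one. If $\hat R$ minimizes $\hat L$, then the inequality $L\le\hat L$ of [17, Corollary 1] gives

$$L(\mathcal L,\hat R)\le\hat L(\mathcal L,\hat R)\le\hat L(\mathcal L,R^*)\le O(\log^{2/3}N)\,L(\mathcal L,R^*).\qquad\square$$

## Appendix B. Proof of the lower bound

*Proof of Theorem 2.* It suffices to prove (13), and then to take the largest $d$ with $3T^5\le N$.

Let $G+\xi_j$ be the length of the gap before $B_j$ in the random sentence $W$, and let $S_j=\xi_1+\dots+\xi_j$. The $\xi_j$ are independent centered binomial variables of variance $P_j^2/4$. By (12), $|S_j|\le T^4/4$ always, and $\mathbb E|S_j|\le T^2/2$.

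*A) The Bayes Risk.* Fix $W$. We choose integers $x_0,\dots,x_T$ with $x_0=x_T=0$, such that $P_j$ divides $S_j+x_j$ for $0<j<T$.

Go through $i=d-1,\dots,0$. For each $j$ with $i(j)=i$, round $\frac12(x_{j-2^i}+x_{j+2^i})$ at random to a nearest admissible value above or below it, so that the rounding error has conditional mean zero. The error is less than $T2^i$ in absolute value. Hence $|x_j|\le T^2$ for all $j$.

After each value of $i$, interpolate linearly between the points chosen so far. On any fixed unit interval, the slope is a martingale with $d$ increments, each at most $T$ in absolute value. So the mean of $|x_j-x_{j-1}|$ is at most $T\sqrt d$, and some outcome of the rounding has $\sum_j|x_j-x_{j-1}|\le T^2\sqrt d$.

Change the length of the $j$th gap of $W$ by $x_j-x_{j-1}$ for $1\le j\le T$, and that of the last gap by a further $-S_{T-1}$. The result has length $|R|$, and its block $B_j$ is displaced by $S_j+x_j$, a multiple of the period. At most $\sum_j2|S_j+x_j|/P_j$ substitutions turn it into $R$. Averaging over $W$ and using (12),

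$$L(\mathcal L,R)\le T^2\sqrt d+\tfrac12T^2+3T^2 .$$

*B) The recursion.* Follow the minimizing choices in (5) along a random path. This aligns $W$ with $R$ at expected cost $\hat L$, and each decision depends only on the arcs read so far.

Call the number of symbols of $R$ consumed, minus the number of words read, the *offset*. Each unit change of the offset costs one. Let $o_j$ be the offset just before the gap preceding $B_j$ is read. Then $\xi_j$ is independent of $S_{j-1}+o_j$.

The law of $\xi_j$ is unimodal, and its largest probability is at most $1/P_j$. An interval of $\ell$ integers contains at most $\ell/P_j+1$ members of any residue class modulo $P_j$. Applying this to the superlevel sets of the law shows that each class has probability at most $2/P_j$.

Let $\mathcal E_j$ be the event that $S_j+o_j$ is at distance at least $P_j/8$ from every multiple of $P_j$. This excludes fewer than $P_j/4$ classes, so $\Pr[\mathcal E_j]\ge1/2$.

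We claim that the cost of the alignment is at least $\sum_j\mathbf 1[\mathcal E_j]P_j/8$. If some $|o_j|>T^4$, then the cost exceeds $T^4$ and the claim follows from (12).

Otherwise, suppose that the cost incurred on $B_j$ and the gap before it is less than $P_j/8$. Then some 1 of $B_j$ is matched to a 1 of $R$, at an offset $o$ with $|o-o_j|<P_j/8$. Since $|S_j+o|<G$, that 1 lies in the block $B_j$ of $R$. So $P_j$ divides $S_j+o$, and $\mathcal E_j$ does not occur. This proves the claim.

Taking expectations gives $\hat L\ge\sum_jP_j/16=dT^2/32$. □
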